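\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xh}{\hat{x}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}

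\title{Constraint memory of output feedback stochastic MPC\\ with packet losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic model predictive control (MPC) with a discounted expectation
constraint can be kept feasible by recomputing the constraint threshold from
the shifted previous solution. The designer's bound then enters only at time
zero. We ask how long it influences the closed loop, and what takes its place.
We consider linear systems with Bernoulli sensor losses, a Kalman filter and
predicted inputs affine in the innovations, under stabilizability and
nondegeneracy conditions. A rescaled Lagrange multiplier is shown to follow a
deterministic scalar recursion, uniformly over all time, with a mean error that
vanishes as the horizon $N$ grows and the discount factor $\beta$ tends to one.
The limit of this recursion does not depend on the designer's bound. Without
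losses its time scale is $(\beta^{-N}-1)/(1-\beta)$. With any fixed positive
loss probability its time scale is at most of order $1/(1-\beta)$, however long
the horizon. Two examples show that the controller can discard an initially
active constraint, or permanently activate an initially vacuous one.
\end{abstract}

\section{Introduction}

When disturbances are unbounded, a predictive controller cannot in general
impose the same state constraint at every sampling instant and remain feasible.
One remedy is to discount the constraint and to replace its threshold, at each
instant, by the value attained by the shifted previous solution
\citep{yan18}. \citet{yan20} apply this rule to output feedback over a lossy
channel, with predicted inputs that are affine in the received innovations, in
the manner of disturbance feedback \citep{goulart06}. In their algorithm the
bound $\epsilon$ chosen by the designer is used once, at time zero, and every
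later threshold is inherited. It is natural to ask for how long the controller
remembers $\epsilon$, and which trade-off between cost and constraint it adopts
afterwards.

The closest earlier results concern state feedback with an undiscounted cost.
In \citet[Lemma~3]{yan18} a comparison of average costs is used to conclude
that the MPC law approaches the unconstrained LQ law if the offline gain is the
LQ gain. No rate is given. In \citet{yan22gain} an online gain selection is
designed so that the gain converges almost surely to the LQ gain. For output
feedback with packet losses, \citet{yan22} bound the long-run average cost for
suitable discount factors. Inherited bounds also occur in deterministic
multiobjective MPC, where \citet{eichfelder22} study numerically the effect of
the efficient solutions selected after the first step. Recent closed loop
analyses include \citet{moldenhauer26} for discounted costs and
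\citet{schiessl26} for risk-averse constraints. To our knowledge, the evolution
of the trade-off under an inherited threshold, and its dependence on the horizon
and the channel, have not been determined.

This paper determines that evolution for the algorithm of \citet{yan20} with
the Kalman filter of \citet{sinopoli04} as its observer. We allow any
stabilizing offline gain and any noise distributions with finite, nonsingular
covariances. We impose nondegeneracy conditions on the cost and the constraint,
and require a long horizon $N$ and a discount factor $\beta$ near one, with no
relation between the two. The multiplier then follows an explicit scalar
recursion, which gives the expected stage cost and constraint level at all times
after a short transient, up to an error that vanishes as $N\to\infty$ and
$\beta\to1$. The recursion loses $\epsilon$ in two ways. One is the finite
horizon, whose effect is of order $\beta^N$. The other is that the predicted
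innovation gains cannot depend on the future loss pattern. This effect is
present whenever packets can be lost, and it does not diminish with $N$. The
memory therefore grows exponentially with $N$ on a perfect channel, but stays
bounded in $N$ on a lossy one. Moreover, the limit need not be the unconstrained
LQG law, even when the offline gain is the LQ gain.

Our main step is to identify the threshold update as a stochastic approximation
scheme for the multiplier. We average its noise by the Poisson equation method
\citep{benveniste90}. The estimates for the random Riccati equation use the
monotonicity and concavity noted by \citet{sinopoli04}; convergence of this
equation in distribution is due to \citet{kar12}.

Section~\ref{sec:problem} states the algorithm. Sections~\ref{sec:noisefree}
and~\ref{sec:filter} collect estimates for a family of noise-free problems and
for the filter. Section~\ref{sec:update} solves the online problem and analyses
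one threshold update. The main result is proved in Section~\ref{sec:closed},
and Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and
conclusions.

\textit{Notation}: We write $\|x\|_Q^2=x^\top Qx$, use $\preceq$ for the
semidefinite order, and let $\iota v$ be the sequence $(v,0,0,\ldots)$. Both
$Y\lesssim Z$ and $Y=O(Z)$ mean that $\|Y\|$ is at most a constant times $Z$,
and $Y\asymp Z$ means that $Y/Z$ lies between positive constants. Constants may
depend on the problem data, including the arrival probability and the offline
gain, but never on $N$, $\beta$, $\epsilon$, $k$ or the noise realization. The
constant $q\in(0,1)$ may be increased finitely many times.

\section{Problem description}\label{sec:problem}

\subsection{System model and state estimation}

The plant is
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\RR^{n_x}.
\]
The controller observes $\gamma_k\in\{0,1\}$, and receives $y_k$ when
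$\gamma_k=1$. The sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are i.i.d.\ and
independent of each other and of $x_0$. The noises have zero means and
covariances $\Sigma_w$ and $\Sigma_v$, the state $x_0$ has mean $\xh_0$ and
covariance $\Sigma_0$, and $\PP\{\gamma_k=1\}=\lambda\in(0,1]$. With
$M(\Sigma):=\Sigma C^\top(C\Sigma C^\top+\Sigma_v)^{-1}$, the Kalman filter is
\begin{subequations}\label{eq:filter}
\begin{gather}
\zeta_k=\gamma_k(y_k-C\xh_k),\quad \xi_k=M(\Sigma_k)\zeta_k,\quad
\xt_k=\xh_k+\xi_k,\quad \xh_{k+1}=A\xt_k+Bu_k,\\
\Sigma_{k+1}=A\bigl(\Sigma_k-\gamma_kM(\Sigma_k)C\Sigma_k\bigr)A^\top+\Sigma_w .
\label{eq:riccati}
\end{gather}
\end{subequations}
The variables $\zeta_k$, $\xi_k$, $\Sigma_k$ and $x_k-\xt_k$ do not depend on
the inputs. A gain $K$ is fixed offline.

\begin{assumption}\label{as:system}
We have $\Sigma_w\succ0$, $\Sigma_v\succ0$ and $C\neq0$. The matrix
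$\Phi:=A+BK$ is Schur stable, and for some $M_0$ the system
$e_{i+1}=A(I-\gamma_iM_0C)e_i$ is mean-square stable.
\end{assumption}

\subsection{The MPC law}

Predictions at time $k$ are generated by a copy of the plant and filter whose
initial state has mean $\xh_k$ and covariance $\Sigma_k$. We write $\EE_k$ for
expectation in this model. The predicted inputs are
\[
u_{i|k}=K\xh_{i|k}+c_i+\sum_{j=0}^iL_{i,j}\zeta_{j|k}\quad(i<N),\qquad
u_{i|k}=K\xh_{i|k}\quad(i\ge N).
\]
The decision variable $\theta$ consists of $\bc=(c_0,\ldots,c_{N-1})$ and the
block columns $\bL_j=(L_{j,j},\ldots,L_{N-1,j})$, $0\le j<N$. We extend these
sequences by zeros and put $\bL_j=0$ for $j\geq N$. Given $Q\succeq0$,
$R\succ0$, $H$ and $\beta\in(0,1)$, let
\[
\cJ_k(\theta):=\sum_{i=0}^\infty\beta^i\EE_k\{\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\},
\qquad
\cG_k(\theta):=\sum_{i=0}^\infty\beta^i\EE_k\{\|Hx_{i|k}\|^2\}.
\]
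The controller computes
\begin{equation}\label{eq:mpc}
\theta_k^\ast=\arg\min_\theta\ \cJ_k(\theta)\quad\text{s.t.}\quad
\cG_k(\theta)\le\mu_k
\end{equation}
and applies $u_k=K\xh_k+c_0^\ast+L_{0,0}^\ast\zeta_k$. The shifted solution
$\theta_{k+1}^\circ$ and the thresholds are defined by
\begin{equation}\label{eq:tail}
c_i^\circ=c_{i+1}^\ast+L_{i+1,0}^\ast\zeta_k,\qquad
\bL_j^\circ=\bL_{j+1}^\ast,\qquad
\mu_0=\epsilon,\qquad \mu_{k+1}=\cG_{k+1}(\theta_{k+1}^\circ).
\end{equation}
We call $\epsilon$ feasible if \eqref{eq:mpc} is feasible at $k=0$. Feasibility
at later times is then automatic. Our large parameter is the discounted length
of the horizon,
\[
\Lambda:=\frac{1-\beta^N}{1-\beta}\le\min\Bigl\{N,\frac1{1-\beta}\Bigr\},
\]
which tends to infinity exactly when $N\to\infty$ and $\beta\to1$.

\begin{rem}
\citet{yan20} give their formulas for a constant observer gain, and admit gains
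that depend on the loss sequence in their Remark~1. We use the Kalman gain
because, for Gaussian data, it makes $\EE_k$ the conditional expectation given
past observations. This gain is constant if $\lambda=1$ and $\Sigma_0$ is the
fixed point of \eqref{eq:riccati}. A constant gain with $\lambda<1$ is not
covered here.
\end{rem}

\section{Noise-free control problems}\label{sec:noisefree}

Given a state $x$ and a sequence $d$ with
$\|d\|^2:=\sum_i\beta^i\|d_i\|^2<\infty$, let $\mathsf x_0=x$,
$\mathsf x_{i+1}=\Phi\mathsf x_i+Bd_i$, $\mathsf u_i=K\mathsf x_i+d_i$, and
\[
\sJ(x,d):=\sum_{i=0}^\infty\beta^i(\|\mathsf x_i\|_Q^2+\|\mathsf u_i\|_R^2),
\qquad
\sG(x,d):=\sum_{i=0}^\infty\beta^i\|H\mathsf x_i\|^2 .
\]
In this section we allow $\beta=1$.

\begin{assumption}\label{as:weights}
(i) The matrices
$\bigl[\begin{smallmatrix}A-zI\\ Q\end{smallmatrix}\bigr]$ and
$\bigl[\begin{smallmatrix}A-zI&B\\ H&0\end{smallmatrix}\bigr]$
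have full column rank whenever $|z|=1$.
(ii) For $\beta=1$ and $x\ne0$, no $d$ minimizes both $\sJ(x,\cdot)$ and
$\sG(x,\cdot)$.
\end{assumption}

Part (i) requires in particular that $H$ has at least as many rows as there are
inputs. Part (ii) says that cost and constraint conflict from every nonzero
state. It implies that $A$ is invertible, since if $Ax=0$ the zero input
minimizes both.

For $p\in[0,1]$ put $s=\sqrt{1-p}$, and consider minimizing $s\sJ+(1-s)\sG$
over sequences with $d_i=0$ for $i\ge n$, where $1\le n\le\infty$. Thus
$p=1-(1+\nu)^{-2}$ is a rescaling of the multiplier
$\nu=(1-s)/s\in[0,\infty]$. Denote the minimizer by $\cD_{n,p}x$, its first
input by $\mathsf u_0=K_{n,p}x$, and its values of $\sJ$ and $\sG$ by
$\|x\|_{J_{n,p}}^2$ and $\|x\|_{G_{n,p}}^2$. For $\beta=1$ and $n=\infty$ we
write $K_p$, $J_p$, $G_p$ and $\Phi_p:=A+BK_p$, so that $K_0$ is the
unconstrained LQ gain. A prime denotes differentiation in $p$.

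\begin{lem}\label{lem:lq}
For $\beta$ sufficiently close to one the minimizers exist and are unique, and
the following hold uniformly in $\beta$, $n$ and $p$.
\begin{enumerate}[(a)]
\item $\|\cD_{n,p}\|\lesssim1$, the gain $K_p$ is continuous in $p$, and
$\Phi_p$ is Schur stable.
\item $G_{n,p}$ is continuously differentiable on $[0,1]$, and $-G_{n,p}'$ is
bounded and positive semidefinite. For some $n_0$ it is uniformly positive
definite for $n\ge n_0$. Also $J_p'=-\nu G_p'$ for $p<1$.
\item For each $Y\in\{K,G,G'\}$ we have $Y_{n,p}-Y_{\infty,p}=O(q^n)$ and
$Y_{\infty,p}-Y_p=O(1-\beta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Scaling the $i$th state and input by $\beta^{i/2}$ removes the discount and
replaces $(\Phi,B)$ by $\sqrt\beta(\Phi,B)$. Then $\sJ$ and $\sG$ are bounded
quadratic forms on $\RR^{n_x}\times\ell^2$, Lipschitz in $\beta\in[1/2,1]$ in
operator norm. Write
$\sJ(x,d)=\langle d,\cH_Jd\rangle+2\langle d,\cV_Jx\rangle+\sJ(x,0)$, and
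similarly for $\sG$. At $\beta=1$, Assumption~\ref{as:weights}(i) makes the
transfer functions from $d$ to $(Q^{1/2}\mathsf x,\mathsf u)$ and to
$H\mathsf x$ injective on the unit circle. By Parseval's identity $\cH_J$ and
$\cH_G$ are coercive. This remains true, uniformly, for $\beta$ near one and
after compression to the first $n$ coordinates.

In terms of the compressed operators, let $\cH=s\cH_J+(1-s)\cH_G$. The minimizer
is given by $\cD=-\cH^{-1}(s\cV_J+(1-s)\cV_G)$. This operator and its first two
derivatives in $s$ are uniformly bounded and Lipschitz in $\beta$. Put
$\cR_J=\cH_J\cD+\cV_J$ and $\cR_G=\cH_G\cD+\cV_G$. Then
$s\cR_J+(1-s)\cR_G=0$, and differentiation gives
$\cR_G-\cR_J=\cH\,\partial_s\cD$. Hence $\cR_G=s\cH\,\partial_s\cD$ and
$\cR_J=-(1-s)\cH\,\partial_s\cD$. Since $ds/dp=-1/(2s)$, we obtain
\begin{equation}\label{eq:Gprime}
G_{n,p}'=-(\partial_s\cD)^\ast\cH\,(\partial_s\cD),\qquad
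J_{n,p}'=-\nu G_{n,p}'\qquad(p<1).
\end{equation}
The first expression extends continuously to $p=1$. If $x^\top G_p'x=0$, then
$\cR_Jx=\cR_Gx=0$, so $x=0$ by Assumption~\ref{as:weights}(ii). By compactness
$-G_p'$ is uniformly positive definite.

For $n=\infty$ the principle of optimality shows that the scaled optimal state
is $F^ix$, where $F=\sqrt\beta(A+BK_{\infty,p})$. The matrix
$V=\sum_i(F^i)^\top F^i$ is therefore uniformly bounded, and $F^\top VF=V-I$
gives $F^i=O(q^i)$. This completes (a), and shows that the part of
$\cD_{\infty,p}$ beyond time $n$ is $O(q^n)$. Now $\cD_{n,p}x$ is the projection
of $\cD_{\infty,p}x$ onto sequences of length $n$, in the inner product defined
by the uncompressed $\cH$. So $\cD_{n,p}-\cD_{\infty,p}=O(q^n)$. The second
derivative in $s$ of this difference is bounded, and a difference quotient with
step $q^{n/2}/2$ shows that its first derivative is $O(q^{n/2})$. Together with
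\eqref{eq:Gprime} this proves (c), and hence the rest of (b).
\end{proof}

The offline law $u_k=K\xh_k$ reacts to a correction $\xi_k$ one step late. Its
response is described by $\|x\|^2_{\hat G_\beta}:=\sG(x,-\iota Kx)$, that is,
\[
\hat G_\beta=H^\top H+\sum_{i=0}^\infty\beta^{i+1}(H\Phi^iA)^\top H\Phi^iA
=\hat G_1+O(1-\beta).
\]
We measure the reduction of the constraint function relative to this response
by
\[
\Delta_{n,p}:=\hat G_\beta-G_{n,p},\qquad \Delta_p:=\hat G_1-G_p .
\]
These matrices may be indefinite, but $\Delta_1\succeq0$ by optimality.

\section{Predicted filter covariances}\label{sec:filter}

Let $\sigma_k:=1+\tr\Sigma_k$, and note that $\sigma_{k+1}\lesssim\sigma_k$.
Given the earlier losses, $\xi_k$ has covariance $\omega(\Sigma_k)$, where
\[
\omega(\Sigma):=\lambda M(\Sigma)C\Sigma,\qquad 0\preceq\omega(\Sigma)\preceq\Sigma .
\]
For the recursion \eqref{eq:riccati} started from an arbitrary
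$\Sigma\succeq0$, define
\[
\bar\Sigma_j(\Sigma):=\EE\{\Sigma_j\},\qquad
W_j(\Sigma):=\EE\{\omega(\Sigma_j)\},\qquad
\bar W_j(\Sigma):=\omega(\bar\Sigma_j(\Sigma)).
\]

\begin{lem}\label{lem:filter}
\begin{enumerate}[(a)]
\item There is an $r\in(1,2]$ with $\sup_k\EE\{\sigma_k^r\}<\infty$.
\item There are matrices $\bar\Sigma$, $W$ and $\bar W=\omega(\bar\Sigma)$ such
that, for all $j\geq0$ and $\Sigma\succeq0$,
\[
\|\bar\Sigma_j(\Sigma)-\bar\Sigma\|+\|W_j(\Sigma)-W\|+\|\bar W_j(\Sigma)-\bar W\|
\lesssim q^j(1+\tr\Sigma).
\]
\item For $\Sigma\succeq\Sigma_w$, both $\|C\omega(\Sigma)C^\top\|$ and
$\tr\omega(\Sigma)$ are bounded below by a positive constant.
\item $W\succeq\bar W\neq0$, and $W=\bar W$ if and only if $\lambda=1$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the standard identity, with the minimum in the semidefinite order,
\begin{equation}\label{eq:min}
\Sigma-M(\Sigma)C\Sigma=\min_M\bigl\{(I-MC)\Sigma(I-MC)^\top+M\Sigma_vM^\top\bigr\}.
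\end{equation}

(a) Let $\Psi_k=A(I-\gamma_kM_0C)$. Mean-square stability provides $P\succ0$ and
$\vartheta<1$ with $\EE\{\Psi_k^\top P\Psi_k\}\preceq\vartheta P$. By
\eqref{eq:min}, $t_k=\tr(P\Sigma_k)$ satisfies $t_{k+1}\le t_k^++O(1)$, where
$t_k^+=\tr(P\Psi_k\Sigma_k\Psi_k^\top)$. Here
$\EE\{t_k^+\mid\Sigma_k\}\le\vartheta t_k$ and $t_k^+\le bt_k$ for a constant
$b$. Thus $\EE\{(t_k^+)^r\}\le b^{r-1}\vartheta\,\EE\{t_k^r\}$. Choose $r$ with
$b^{r-1}\vartheta<1$ and apply Minkowski's inequality. This argument applies to
every initial covariance.

(b) Let $\phi_j$ be either $\bar\Sigma_j$ or $\bar\Sigma_j-W_j$. By
\eqref{eq:min}, $\phi_j$ is an average of compositions of monotone concave maps,
so it is monotone and concave. One step of \eqref{eq:riccati} takes $0$ to
$\Sigma_w$, whence $\phi_{j+1}(0)=\phi_j(\Sigma_w)\succeq\phi_j(0)$. By (a) this
sequence has a limit $\phi_\infty$. Put $\Theta_j=\phi_\infty-\phi_j(0)$ and
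$t(\Sigma)=1+\|\Sigma_w^{-1}\|\tr\Sigma$. Since
$\Sigma\preceq t(\Sigma)\Sigma_w$, monotonicity and concavity give
\begin{equation}\label{eq:concave}
0\preceq\phi_j(\Sigma)-\phi_j(0)\preceq t(\Sigma)(\Theta_j-\Theta_{j+1}).
\end{equation}
Substitute for $\Sigma$ the $i$th iterate of \eqref{eq:riccati} from zero, take
expectations and let $i\to\infty$. This gives
$\Theta_j\preceq \bar t\,(\Theta_j-\Theta_{j+1})$ for a constant $\bar t>1$. So
$\Theta_j=O(q^j)$, and \eqref{eq:concave} proves the first two bounds. For the
third, if $q^j(1+\tr\Sigma)\le1$ then $\bar\Sigma_j(\Sigma)$ lies in a fixed
bounded set, on which $\omega$ is Lipschitz. Otherwise $\bar W_j(\Sigma)$ and
$\bar W$ are each $O(q^j(1+\tr\Sigma))$.

(c) With $Y=C\Sigma C^\top$ we have
$C\omega(\Sigma)C^\top\succeq\lambda Y^2/(\|Y\|+\|\Sigma_v\|)$ and
$\|Y\|\ge\|C\Sigma_wC^\top\|>0$.

(d) Part (c) gives $\bar W\ne0$. With
$\tilde M_k=M(\Sigma_k)-M(\EE\{\Sigma_k\})$, direct expansion shows that
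\[
\EE\{\omega(\Sigma_k)\}-\omega(\EE\{\Sigma_k\})
=\lambda\,\EE\{\tilde M_k(C\Sigma_kC^\top+\Sigma_v)\tilde M_k^\top\}.
\]
Thus $W\succeq\bar W$, with equality if $\lambda=1$. Suppose that $\lambda<1$
and $W=\bar W$. Then $M(\Sigma_k)\to M(\bar\Sigma)$ in probability. From
$I-CM(\Sigma)=\Sigma_v(C\Sigma C^\top+\Sigma_v)^{-1}$ it follows that
$C\Sigma_kC^\top\to C\bar\Sigma C^\top$, and hence
$\omega(\Sigma_k)\to\bar W$, in probability. Fix $j\ge1$. The patterns
$(0,0,\ldots,0)$ and $(1,0,\ldots,0)$ for $(\gamma_k,\ldots,\gamma_{k+j-1})$
have fixed positive probabilities and are independent of $\Sigma_k$. The two
resulting values of $C\Sigma_{k+j}C^\top$ must therefore have the same limit in
probability. They differ by $\lambda^{-1}CA^j\omega(\Sigma_k)(CA^j)^\top$, so
$CA^j\bar W=0$ for all $j\ge1$. As $A$ is invertible, the Cayley--Hamilton
theorem gives $C\bar W=0$, contradicting (c).
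\end{proof}

The matrix $W$ is the steady state covariance of the correction $\xi_k$, and
$\bar W$ is the part of it that a gain fixed in advance can recover from
$\zeta_k$.

\section{Optimal policy and threshold update}\label{sec:update}

From now on $\Lambda$ is sufficiently large and $\epsilon$ is feasible. Write
$\bar\Sigma_{j|k}=\bar\Sigma_j(\Sigma_k)$, and let $\theta_k(p)$ be the policy
\begin{equation}\label{eq:policy}
\bc=\cD_{N,p}\xh_k,\qquad
\bL_j=(\cD_{N-j,p}+\iota K)M(\bar\Sigma_{j|k}),\quad 0\le j<N .
\end{equation}

\begin{prop}\label{prop:solution}
The solution of \eqref{eq:mpc} is $\theta_k(p_k)$, where $p_k$ is the least
$p\in[0,1]$ with $\cG_k(\theta_k(p))\le\mu_k$. The applied input is
$u_k=K_{N,p_k}\xt_k$. The function $S_k(p):=\cG_k(0)-\cG_k(\theta_k(p))$ is
given by
\begin{equation}\label{eq:S}
S_k(p)=\sG(\xh_k,0)-\|\xh_k\|^2_{G_{N,p}}
+\sum_{j=0}^{N-1}\beta^j\tr\bigl[\Delta_{N-j,p}\bar W_j(\Sigma_k)\bigr].
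\end{equation}
\end{prop}

\begin{proof}
We omit the index $k$ from predicted variables. The predicted sequence
$(\xt_i,u_i)$ is a sum of noise-free trajectories. One starts at time zero from
$(\xh_k,\bc)$, and one starts at each time $j$ from
$(\xi_j,\bL_j\zeta_j-\iota K\xi_j)$. Given the loss pattern, the innovations are
centred and uncorrelated, and $x_i-\xt_i$ is centred and uncorrelated with
$\zeta_0,\ldots,\zeta_i$. Therefore
\begin{equation}\label{eq:split}
\cG_k(\theta)=\sG(\xh_k,\bc)
+\sum_{j=0}^\infty\beta^j\EE_k\bigl\{\sG(\xi_j,\bL_j\zeta_j-\iota K\xi_j)
+\|H(x_j-\xt_j)\|^2\bigr\},
\end{equation}
and similarly for $\cJ_k$. Furthermore
\begin{equation}\label{eq:moments}
\EE_k\{\xi_j\zeta_j^\top\}=\lambda\bar\Sigma_{j|k}C^\top,\qquad
\EE_k\{\zeta_j\zeta_j^\top\}=\lambda(C\bar\Sigma_{j|k}C^\top+\Sigma_v)\succ0 .
\end{equation}
So $\bar\xi_j=M(\bar\Sigma_{j|k})\zeta_j$ has covariance $\bar W_j(\Sigma_k)$,
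and $\xi_j-\bar\xi_j$ is uncorrelated with $\zeta_j$. Replacing $\xi_j$ by
$\bar\xi_j$ thus changes $\cG_k$ and $\cJ_k$ only by terms independent of
$\theta$. After this replacement, \eqref{eq:policy} minimizes each term of
$s\cJ_k+(1-s)\cG_k$ for every realization. It is the unique minimizer by strict
convexity, and \eqref{eq:S} follows.

Since $\theta_k(1)$ minimizes $\cG_k$, the number $p_k$ exists. If $p_k=0$, the
unconstrained minimizer is feasible. If $0<p_k<1$, the constraint holds with
equality and the Lagrange conditions are met. If $p_k=1$, then $\theta_k(1)$ is
the only feasible point. Finally, $\bar\Sigma_{0|k}=\Sigma_k$ gives the formula
for $u_k$.
\end{proof}

Define $F_k:=\cG_{k+1}(\theta_{k+1}(p_k))-\mu_{k+1}$. This is the amount by which
the new threshold would be exceeded if the multiplier were left unchanged. By
Proposition~\ref{prop:solution},
\begin{equation}\label{eq:exact}
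S_{k+1}(p_{k+1})=\max\{S_{k+1}(0),\,S_{k+1}(p_k)+F_k\}.
\end{equation}
We will show that this update is governed by
\begin{equation}\label{eq:af}
a(p):=\tr(\Delta_p\bar W),\qquad
f(p):=\tr\bigl[\Delta_p(\beta^N\bar W+W-\bar W)\bigr],\qquad
\kappa:=\beta^N+\frac{\tr(W-\bar W)}{\tr\bar W}.
\end{equation}
Lemmas~\ref{lem:lq}(b) and~\ref{lem:filter}(d) give
\begin{equation}\label{eq:slopes}
a'\asymp1,\qquad f'\asymp\kappa,\qquad |f|\lesssim\kappa\lesssim1,\qquad f(1)\ge0,
\end{equation}
and $\kappa\asymp1$ if $\lambda<1$. Let $X_k:=\sigma_k+\|\xh_{k+1}\|^2$, and let
$\cF_k$ be the $\sigma$-field generated by $x_0$ and
$\{(w_i,v_i,\gamma_i)\}_{i<k}$.

\begin{lem}\label{lem:step}
Uniformly in $p$,
\begin{equation}\label{eq:Sprime}
S_{k+1}'(p)>0,\qquad \Lambda+\|\xh_{k+1}\|^2\lesssim S_{k+1}'(p),\qquad
S_{k+1}'(p)=\Lambda a'(p)+O(X_k).
\end{equation}
Moreover
\begin{equation}\label{eq:F}
F_k=-f(p_k)+b_k+O(\kappa X_k/\Lambda).
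\end{equation}
If $\lambda=1$, then $b_k=O(q^k)$. If $\lambda<1$, then
\begin{equation}\label{eq:b}
b_k=m_k+\tr\bigl[\Delta_{p_k}\bigl(\chi(\Sigma_k)-\chi(\Sigma_{k+1})\bigr)\bigr],
\end{equation}
where $\chi(\Sigma)=O(1+\tr\Sigma)$, and $m_k=O(\sigma_k)$ is
$\cF_{k+1}$-measurable with $\EE\{m_k\mid\cF_k\}=0$.
\end{lem}

\begin{proof}
Differentiate \eqref{eq:S}. All terms are nonnegative, and those with
$j\le N-n_0$ have total weight at least $\Lambda-n_0$. Since
$\bar\Sigma_{j|k+1}\succeq\Sigma_w$, the lower bound follows from
Lemmas~\ref{lem:lq}(b) and~\ref{lem:filter}(c). Replacing
$\bar W_j(\Sigma_{k+1})$ by $\bar W$ changes the derivative by $O(\sigma_k)$.
Then replacing $G'_{N-j,p}$ by $G'_p$ changes it by
$O(1+\Lambda(1-\beta))=O(1)$. This proves \eqref{eq:Sprime}.

We next evaluate the shifted solution, writing $p=p_k$. By \eqref{eq:tail} and
\eqref{eq:policy}, $\bc^\circ$ is the shift of $\cD_{N,p}\xt_k$. The principle
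of optimality gives $\bc^\circ=\cD_{N-1,p}\xh_{k+1}$. Let
$\psi(\bL_j,\bar\Sigma_{j|k})$ be the decrease of the $j$th expectation in
\eqref{eq:split} when the zero column is replaced by $\bL_j$. This involves only
the moments \eqref{eq:moments}, so $\psi$ is affine in its second argument. Put
\begin{equation}\label{eq:m}
\tilde m_k=\sum_{j=0}^{N-2}\beta^j
\bigl[\psi(\bL_{j+1}^\ast,\bar\Sigma_{j|k+1})-\psi(\bL_{j+1}^\ast,\bar\Sigma_{j+1|k})\bigr].
\end{equation}
The second term in the bracket is
$\tr[\Delta_{N-1-j,p}\bar W_{j+1}(\Sigma_k)]$. Consequently
\begin{multline}\label{eq:Fexact}
F_k=\xh_{k+1}^\top(G_{N,p}-G_{N-1,p})\xh_{k+1}+\tilde m_k\\
+\sum_{j=0}^{N-2}\beta^j\tr\bigl[\Delta_{N-1-j,p}\bar W_{j+1}(\Sigma_k)\bigr]
-\sum_{j=0}^{N-1}\beta^j\tr\bigl[\Delta_{N-j,p}\bar W_j(\Sigma_{k+1})\bigr].
\end{multline}
For large $\Lambda$ we have $\beta\ge\sqrt q$, and so
$q^N\lesssim\beta^N/\Lambda$. The first term of \eqref{eq:Fexact} is therefore
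$O(\kappa X_k/\Lambda)$.

Since $\bar\Sigma_{j+1|k}=\EE\{\bar\Sigma_{j|k+1}\mid\cF_k\}$, we have
$\EE\{\tilde m_k\mid\cF_k\}=0$, and $\tilde m_k=0$ if $\lambda=1$. For
$\lambda<1$ we claim that the $j$th bracket in \eqref{eq:m} is
$O(q^j\sigma_k)$. If $q^j\sigma_k\le1$, then $\bL_{j+1}^\ast$ is bounded and the
claim follows from Lemma~\ref{lem:filter}(b). Otherwise we use
$\min\{\lambda,1-\lambda\}\bar\Sigma_{j|k+1}\preceq\bar\Sigma_{j+1|k}$. With
\eqref{eq:moments} and $\omega(\Sigma)\preceq\Sigma$, this shows that in both
terms of the bracket the correction $\xi$ and the vector
$M(\bar\Sigma_{j+1|k})\zeta$ have mean squares $O(\tr\bar\Sigma_{j+1|k})$. Each
term is then $O(\tr\bar\Sigma_{j+1|k})=O(q^j\sigma_k)$. Hence
$\tilde m_k=O(\sigma_k)$.

In the two sums of \eqref{eq:Fexact} write $\bar W_j=\bar W+E_j$. With
$t_n=\tr(\Delta_{n,p}\bar W)=t_\infty+O(q^n)$, the contribution of $\bar W$ is
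\[
(1-\beta)\sum_{n=1}^{N-1}\beta^{N-1-n}t_n-t_N
=-\beta^{N-1}t_\infty+O\bigl((1-\beta)\beta^N+q^N\bigr)
=-\beta^Na(p)+O(\beta^N/\Lambda).
\]
If $\lambda=1$, then $E_j(\Sigma_k)=E_{j+k}(\Sigma_0)=O(q^{j+k})$. The
contribution of the $E_j$ is then $O(q^k)$, which proves \eqref{eq:F}.

If $\lambda<1$, let $Z=\sum_{j\ge0}E_j$ and $U=\sum_{j\ge0}(W_j-W)$. Both are
$O(1+\tr\Sigma)$ by Lemma~\ref{lem:filter}(b). Since
$\beta^j\Delta_{n,p}-\Delta_p=O((j+1)(1-\beta)+q^n)$ and
$1-\beta+Nq^N\lesssim1/\Lambda$, the contribution of the $E_j$ is
\[
\tr\bigl[\Delta_p\bigl(Z(\Sigma_k)-E_0(\Sigma_k)-Z(\Sigma_{k+1})\bigr)\bigr]
+O(\sigma_k/\Lambda).
\]
The Markov property gives the Poisson equation
\[
E_0(\Sigma_k)=\omega(\Sigma_k)-\bar W
=(W-\bar W)+U(\Sigma_k)-\EE\{U(\Sigma_{k+1})\mid\cF_k\}.
\]
We obtain \eqref{eq:F} and \eqref{eq:b} with $\chi=Z-U$ and
$m_k=\tilde m_k-\tr[\Delta_p(U(\Sigma_{k+1})-\EE\{U(\Sigma_{k+1})\mid\cF_k\})]$.
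\end{proof}

In particular, \eqref{eq:exact} and Lemma~\ref{lem:step} imply
\begin{equation}\label{eq:slow}
(\Lambda+\|\xh_{k+1}\|^2)\,|p_{k+1}-p_k|\lesssim|F_k|
\lesssim\sigma_k+\|\xh_{k+1}\|^2/\Lambda .
\end{equation}

\section{Closed loop properties}\label{sec:closed}

We first show that changes of the multiplier cannot build up a large state.

\begin{lem}\label{lem:ui}
The variables $\|\xh_k\|^2$ and $\|\xt_k\|^2$ are uniformly integrable over all
$k$, all feasible $\epsilon$ and all $(N,\beta)$ with $\Lambda$ sufficiently
large. Also $\EE\{X_k\}\lesssim1$.
\end{lem}

\begin{proof}
Let $V_p=I+\Phi_p^\top V_p\Phi_p$, which is continuous on $[0,1]$. We have
$\xh_{k+1}=(\Phi_{p_k}+O(1/\Lambda))(\xh_k+\xi_k)$, so for some constant
$\vartheta<1$,
\[
\|\xh_{k+1}\|^2_{V_{p_k}}\le\vartheta\|\xh_k\|^2_{V_{p_k}}+O(\|\xi_k\|^2).
\]
Fix $\varsigma>0$ with $(1+2\varsigma)\vartheta<1$. Uniform continuity gives
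$\|V_p-V_{\tilde p}\|\le\varsigma+O(|p-\tilde p|)$. By \eqref{eq:slow}, for
large $\Lambda$,
\[
\|\xh_{k+1}\|^2_{V_{p_{k+1}}}\le(1+2\varsigma)\|\xh_{k+1}\|^2_{V_{p_k}}+O(\sigma_k).
\]
It follows that
$\|\xh_k\|^2\lesssim q^k+\sum_{i<k}q^{k-i}(\|\xi_i\|^2+\sigma_i)$. The
$\sigma_i$ are bounded in $L^r$, and convex combinations preserve uniform
integrability, so it remains to treat $\|\xi_k\|^2$.

Given the losses, $\xi_k$ is a linear combination of standardized versions of
$x_0-\xh_0$, $w_i$ and $v_i$. The squared Frobenius norms of the coefficients
sum to at most $\sigma_k$. Given $t>0$, split each standardized vector into a
bounded centred part and a centred remainder of mean square at most $t$. The
remainders contribute a vector of mean square at most $t\,\EE\{\sigma_k\}$. The
bounded parts contribute a vector whose conditional fourth moment is at most
$\sigma_k^2$ times a constant depending on $t$, and which is therefore bounded
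in $L^{2r}$. As $t$ is arbitrary, $\|\xi_k\|^2$ is uniformly integrable.
\end{proof}

Define a deterministic sequence by $\bar p_0=p_0$ and
\begin{equation}\label{eq:reference}
a(\bar p_{k+1})=\max\bigl\{a(0),\ a(\bar p_k)-f(\bar p_k)/\Lambda\bigr\},
\end{equation}
and let
\[
p_\infty:=\min\{p\in[0,1]:f(p)\ge0\},\qquad T:=\Lambda/\kappa .
\]
The bound $\epsilon$ affects only $p_0$. It does not enter $a$, $f$, $p_\infty$
or $T$. Under a fixed law $u_k=K_p\xt_k$, the steady state values of
$\EE\{\|Hx_k\|^2\}$ and of the expected stage cost are
\[
g(p):=\tr[H^\top H(\bar\Sigma-W)]+\tr(G_pW),\qquad
\ell(p):=\tr[Q(\bar\Sigma-W)]+\tr(J_pW).
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:system} and~\ref{as:weights} hold. Put $\delta=1$ if
$\lambda=1$, and otherwise $\delta=1-1/r$ with $r$ as in
Lemma~\ref{lem:filter}(a). There are constants $\Lambda_0$ and $\alpha>0$ such
that, whenever $\Lambda\ge\Lambda_0$ and $\epsilon$ is feasible, the closed loop
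under \eqref{eq:filter}--\eqref{eq:tail} has the following properties.
\begin{enumerate}[(i)]
\item $\sup_{k\ge0}\EE\{|p_k-\bar p_k|\}\lesssim\Lambda^{-\delta}$.
\item $|\bar p_k-p_0|\lesssim k/T$ and
$|\bar p_k-p_\infty|\lesssim e^{-\alpha k/T}$ for all $k\geq0$.
\item If $\lambda=1$, then $T=(\beta^{-N}-1)/(1-\beta)$. If $\lambda<1$, then
$T\asymp\Lambda\le1/(1-\beta)$.
\item With $o(1)\to0$ as $\Lambda\to\infty$, uniformly in $k$ and $\epsilon$,
\begin{align*}
\EE\{\|Hx_k\|^2\}&=g(\bar p_k)+O(q^k)+o(1),\\
\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}&=\ell(\bar p_k)+O(q^k)+o(1).
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
Part (iii) follows from \eqref{eq:af} and Lemma~\ref{lem:filter}(d). Let
$h=a-f/\Lambda$. By \eqref{eq:slopes} there is an $\alpha>0$ such that, for
large $\Lambda$ and $\rho=1-\alpha/T\in(0,1)$,
\begin{equation}\label{eq:contraction}
0\le h(p)-h(\tilde p)\le\rho\,(a(p)-a(\tilde p))\qquad\text{for }p\ge\tilde p .
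\end{equation}
Since $h\le h(1)\le a(1)$, the recursion \eqref{eq:reference} is well defined.
It is a contraction with factor $\rho$ in the variable $a(p)$, its fixed point
is $p_\infty$, and its steps are $O(1/T)$. This proves (ii).

For (i), Cauchy's mean value theorem gives a point $\tilde p$ such that
\[
a(p_{k+1})-a(p_k)=\frac{\tau_k}{\Lambda}\bigl(S_{k+1}(p_{k+1})-S_{k+1}(p_k)\bigr),
\qquad \tau_k=\frac{\Lambda a'(\tilde p)}{S_{k+1}'(\tilde p)}>0 .
\]
By \eqref{eq:Sprime}, $|\tau_k-1|\lesssim Y_k:=\min\{1,X_k/\Lambda\}$. In both
cases of \eqref{eq:exact} we have
$a(p_{k+1})=\max\{a(0),a(p_k)+\tau_kF_k/\Lambda\}$. Using \eqref{eq:F}, this
becomes
\begin{equation}\label{eq:perturbed}
a(p_{k+1})=\max\{a(0),\,h(p_k)+e_k\},\qquad
\Lambda e_k=\tau_kb_k+O(\kappa X_k/\Lambda).
\end{equation}
Let $z_k=a(p_k)-a(\bar p_k)$, so that $z_0=0$. If $z_k>0$, let $j<k$ be the last
index with $z_j\le0$. For $j\le i<k$ we have $a(p_{i+1})>a(0)$, so
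\eqref{eq:contraction} and \eqref{eq:perturbed} give
$z_{i+1}\le\rho\max\{z_i,0\}+e_i$. The case $z_k<0$ is symmetric. Hence
\begin{equation}\label{eq:comparison}
|z_k|\le\max_{0\le j<k}\Bigl|\sum_{i=j}^{k-1}\rho^{k-1-i}e_i\Bigr| .
\end{equation}

If $\lambda=1$, Lemmas~\ref{lem:step} and~\ref{lem:ui} give
$\EE\{|e_i|\}\lesssim(q^i+1/T)/\Lambda$. Since $\sum_i\rho^i=T/\alpha$, we obtain
$\EE\{|z_k|\}\lesssim1/\Lambda$.

Now let $\lambda<1$, so that $T\asymp\Lambda$. Put
$\varphi_i=\tr[\Delta_{p_i}\chi(\Sigma_i)]=O(\sigma_i)$. By \eqref{eq:slow} we
have $|p_{i+1}-p_i|\lesssim Y_i$, and \eqref{eq:b} yields
\[
\Lambda e_i=m_i+(\varphi_i-\varphi_{i+1})+O(\sigma_iY_i+X_i/\Lambda).
\]
We bound the expected contributions of these three terms to
\eqref{eq:comparison}. Martingale differences $d_i$ satisfy
$\EE\{|\sum_id_i|^r\}\le2\sum_i\EE\{|d_i|^r\}$ for $1\le r\le2$
\citep{vonbahr65}. Apply this and Doob's inequality to $d_i=\rho^{k-1-i}m_i$,
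noting that each sum in \eqref{eq:comparison} is a difference of two partial
sums. The first term then contributes $O(T^{1/r}/\Lambda)=O(\Lambda^{-\delta})$.
For the second, summation by parts gives
\[
\sum_{i=j}^{k-1}\rho^{k-1-i}(\varphi_i-\varphi_{i+1})
=\rho^{k-1-j}\varphi_j-\varphi_k+(1-\rho)\sum_{i=j+1}^{k-1}\rho^{k-1-i}\varphi_i .
\]
Here $\EE\{\max_j\rho^{k-1-j}|\varphi_j|\}\le
(\sum_j\rho^{r(k-1-j)}\EE\{|\varphi_j|^r\})^{1/r}\lesssim T^{1/r}$. The other
two terms are bounded, uniformly in $j$, by a variable of mean $O(1)$. So the
contribution is again $O(\Lambda^{-\delta})$. For the third, $Y_i\le1$ and
H\"older's inequality give
\[
\EE\{\sigma_iY_i\}\le\EE\{\sigma_i^r\}^{1/r}\,\EE\{Y_i\}^{\delta}\lesssim\Lambda^{-\delta},
\]
so it contributes $O(\Lambda^{-\delta}T/\Lambda)$. Since $a'\asymp1$, this
proves (i).

For (iv), let a superscript $\flat$ denote the closed loop driven by the same
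noise under $u_k^\flat=K_{\bar p_k}\xt_k^\flat$. The steps of $\bar p_k$ are
$O(1/\Lambda)$, so the Lyapunov matrices $V_{\bar p_k}$ show that products of
the $\Phi_{\bar p_k}$ decay exponentially, uniformly for large $\Lambda$. The
difference $x_k-x_k^\flat=\xt_k-\xt_k^\flat$ starts at zero and satisfies
\[
\xt_{k+1}-\xt_{k+1}^\flat=\Phi_{\bar p_k}(\xt_k-\xt_k^\flat)
+B(K_{N,p_k}-K_{\bar p_k})\xt_k .
\]
By (i) and Lemma~\ref{lem:lq}, the bounded factor $K_{N,p_k}-K_{\bar p_k}$ tends
to zero in probability, uniformly in $k$ and $\epsilon$. By Lemma~\ref{lem:ui}
its product with $\xt_k$ tends uniformly to zero in mean square. Hence so do
$x_k-x_k^\flat$ and $u_k-u_k^\flat$.

The gains $K_{\bar p_k}$ are deterministic, so $\xt_k^\flat$ is uncorrelated
with $\xi_{k+1}$ and with $x_k^\flat-\xt_k^\flat$. By Lemma~\ref{lem:filter}(b)
these have covariances $W+O(q^k)$ and $\bar\Sigma-W+O(q^k)$. Thus
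$\Pi_k=\EE\{\xt_k^\flat\xt_k^{\flat\top}\}$ obeys
$\Pi_{k+1}=\Phi_{\bar p_k}\Pi_k\Phi_{\bar p_k}^\top+W+O(q^k)$. The solution of
$\Pi(p)=\Phi_p\Pi(p)\Phi_p^\top+W$ is uniformly continuous in $p$, so
$\Pi_k=\Pi(\bar p_k)+O(q^k)+o(1)$. Taking traces gives (iv).
\end{proof}

Thus $T$ is the order of the controller's memory. Up to the error in (i), the
multiplier keeps the value set by $\epsilon$ while $k\ll T$, and is at a value
independent of $\epsilon$ once $k\gg T$. In two basic cases the whole path has a
closed form. Let $\hat g:=\tr[H^\top H(\bar\Sigma-W)]+\tr(\hat G_1W)$ be the
steady state value of $\EE\{\|Hx_k\|^2\}$ under the offline law $u_k=K\xh_k$.

\begin{cor}\label{cor:closed}
In the setting of Theorem~\ref{thm:main}, suppose that $\bar W$ is a multiple of
$W$, as it is if $\lambda=1$ or $n_x=1$. Then
\[
g(\bar p_k)=\min\bigl\{g(0),\ \hat g+(1-1/T)^k\,(g(p_0)-\hat g)\bigr\},
\qquad g(p_\infty)=\min\{g(0),\hat g\}.
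\]
\end{cor}

\begin{proof}
If $\bar W=\eta W$, then $a=\eta(\hat g-g)$ and $f=\kappa a$. The solution of
\eqref{eq:reference} is therefore
$a(\bar p_k)=\max\{a(0),(1-1/T)^ka(p_0)\}$.
\end{proof}

In these cases the long-run constraint level is that of the offline law or that
of the unconstrained LQG law, whichever is lower.

On a lossy channel the drift occurs on a time scale that the discounted sums
still weight. It therefore has a price in the original problem, even if the
horizon is so long that $\beta^N\to0$.

\begin{cor}\label{cor:price}
Let Assumptions~\ref{as:system} and~\ref{as:weights} hold. Consider a sequence
of feasible designs $(N,\beta,\epsilon)$ with $\Lambda\to\infty$,
$\beta^N\to\bar\beta\in[0,1)$ and $p_0\to p^\ast$. Suppose that $\lambda<1$ or
$\bar\beta>0$, and that $p^\ast\neq\lim p_\infty$. Then there is a fixed law
$u_k=K_p\xt_k$ for which both
\[
(1-\beta)\sum_{k=0}^\infty\beta^k\EE\{\|x_k\|_Q^2+\|u_k\|_R^2\}
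\quad\text{and}\quad
(1-\beta)\sum_{k=0}^\infty\beta^k\EE\{\|Hx_k\|^2\}
\]
have strictly smaller limits than under the MPC law.
\end{cor}

\begin{proof}
The function $f$ converges uniformly to a strictly increasing function
$\bar f$, so $\lim p_\infty$ exists. In the time $t=(1-\beta)k$,
\eqref{eq:reference} is a consistent projected Euler scheme for
$(1-\bar\beta)\,da(p)/dt=-\bar f(p)$, $p\ge0$, whose right-hand side is
Lipschitz in $a(p)$. Hence $\bar p_{\lfloor t/(1-\beta)\rfloor}$ converges to a
continuous path $p(t)$ with $p(0)=p^\ast$. Since $(1-\beta)T$ is bounded,
Theorem~\ref{thm:main}(ii) shows that this path is not constant. By
Theorem~\ref{thm:main}(iv), the two sums for the MPC law tend to
$\bar\ell=\int_0^\infty e^{-t}\ell(p(t))\,dt$ and
$\bar g=\int_0^\infty e^{-t}g(p(t))\,dt$.

As $g'<0$, there is a $p^\dagger\in(0,1)$ with $g(p^\dagger)=\bar g$. Let
$\nu^\dagger$ be its multiplier. By Lemma~\ref{lem:lq}(b), the function
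$\ell+\nu^\dagger g$ has derivative $(\nu^\dagger-\nu)g'$, so $p^\dagger$ is its
unique minimizer. Averaging along the path gives $\bar\ell>\ell(p^\dagger)$.
Any $p$ slightly larger than $p^\dagger$ has $\ell(p)<\bar\ell$ and
$g(p)<\bar g$.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are computed analytically. In both, $K$ is the LQ gain
and $\Lambda$ is large. The matrices $B$, $C$, $H$ and $\Phi$ are invertible.
The minimizer of $\sG$ therefore brings the state to zero in one step while the
LQ law does not, which verifies Assumption~\ref{as:weights}(ii). The remaining
conditions are immediate.

\medskip\noindent
\textit{Example A}: Let $A=B=C=H=Q=\Sigma_w=1$ and $R=\Sigma_v=\Sigma_0=2$. Then
$K=-1/2$, $G_0=4/3$, $G_1=1$ and $\hat G_1=7/3$, so $a(1)/a(0)=4/3$. By
Corollary~\ref{cor:closed}, $\bar p_k=0$ for all $k\ge T\ln(4/3)$. After this
time the controller is close to the unconstrained LQG law, however tight the
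feasible bound $\epsilon$ was.

For $\lambda=1$ this time grows exponentially with $N$. For $\lambda<1$, taking
expectations in \eqref{eq:riccati} gives $W=1$, and
$\omega(\Sigma)=\lambda(\Sigma-2+4/(\Sigma+2))$. We have $\Sigma_k\ge2$ for all
$k$. Given $\Sigma_k$, the variable $\Sigma_{k+1}+2$ equals $s_0=\Sigma_k+3$ or
$s_1=(5\Sigma_k+6)/(\Sigma_k+2)$, where $s_1\le\min\{5,4s_0/5\}$. If $\bar s$ is
its conditional mean, then
\[
\frac{1-\lambda}{s_0}+\frac{\lambda}{s_1}-\frac1{\bar s}
=\frac{\lambda(1-\lambda)(s_0-s_1)^2}{s_0s_1\bar s}\ge\frac{\lambda(1-\lambda)}{125}.
\]
Jensen's inequality now gives $\kappa\ge W-\bar W\ge4\lambda^2(1-\lambda)/125$.
For $\lambda=0.6$ this yields $T\le218/(1-\beta)$ for every horizon.

\medskip\noindent
\textit{Example B}: Let $A=\frac12I$, $B=C=I$, $Q=\diag\{0,7\}$, $R=8I$ and
\[
H=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\qquad
\Sigma_w=\Sigma_v=\Sigma_0=\Omega:=\begin{bmatrix}2&1\\1&1\end{bmatrix}.
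\]
Then $K=\diag\{0,-1/4\}$, and
\[
G_0=\begin{bmatrix}8/3&-8/7\\-8/7&16/15\end{bmatrix},\qquad
\Delta_0=H^\top H-\tfrac34G_0=\begin{bmatrix}0&-1/7\\-1/7&1/5\end{bmatrix}.
\]
Every $\Sigma_k$ is a positive multiple of $\Omega$, and so are $W$ and
$\bar W$. Since $\tr(\Delta_0\Omega)=-3/35$, we have $\hat g<g(0)$ for every
$\lambda\in(0,1]$. By Corollary~\ref{cor:closed}, $p_\infty$ is a positive number
independent of $N$ and $\beta$. Even if $\epsilon$ is so large that $p_0=0$, the
threshold update activates the constraint, and the expected stage cost settles
near $\ell(p_\infty)>\ell(0)$. The convergence to the unconstrained law found in
\citet[Lemma~3]{yan18} therefore does not carry over to this algorithm.

\section{Conclusion}\label{sec:conclusion}

For nondegenerate problems with a Kalman filter, a long horizon and a discount
factor near one, the inherited threshold moves the MPC law along the
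cost--constraint trade-off according to the scalar recursion
\eqref{eq:reference}. The designer's bound selects only the starting point. A
longer horizon extends its influence exponentially on a perfect channel, but
only up to a fixed limit when packets can be lost. Our estimates leave an error
of order $\Lambda^{-\delta}$, and do not decide whether the influence of
$\epsilon$ vanishes exactly at fixed $N$ and $\beta$. That question remains
open, as do the cases of strong discounting and of a constant observer gain on a
lossy channel.

\end{document}
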